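# Contour Integration Simplifies the Proof of Orbit-Wise Personalization in Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that occupy symmetric positions in a network and hold nearly identical tasks learn nearly identically distributed models. Xu, Wang, Leng and He (2026) made this precise for affine stochastic dynamics. Their main theorem gives $O(\varepsilon)$ bounds in 2-Wasserstein distance, at all times and at stationarity, together with agreement inside orbits and separation between them. We give a short, self-contained proof of the whole theorem under its original hypotheses. Cauchy's formula expresses the state, in law, as a contour integral of a rational function of the parameters against a random vector that does not depend on them. The rational function is Lipschitz, and the random vector is bounded in mean square. This yields a single estimate for all $0\le t\le\infty$, which replaces six estimates in the original proof.

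## 1 Introduction

In decentralized learning, each agent follows a noisy gradient of its own loss while being pulled towards its neighbors. If a permutation of the agents preserves both the network and the local tasks, the agents it exchanges should behave alike. Xu et al. (2026) prove that this remains true, up to an error $O(\varepsilon)$, when the symmetry holds only up to a defect $\varepsilon$. Their theorem allows an arbitrary stable drift and degenerate noise.

Their proof compares the perturbed and symmetric systems one object at a time. It has separate estimates for the semigroup, the second moment, the trajectories, the stationary mean, the stationary covariance and the stationary law. This suggests a question:

> *Is there one reason for all of these bounds?*

We show that there is:

> *On a fixed contour around the spectrum, the parameters separate from time and noise, and they enter only through a rational function.*

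The proof has three steps. We first reverse time in the solution formula, so that the stationary state is the case $t=\infty$. We then insert Cauchy's formula, which makes Lipschitz dependence on the parameters visible. Finally, we read off the four conclusions using the Cauchy–Schwarz and triangle inequalities and a relabeling of the noise. No result of Xu et al. is used.

### 1.1 Related works

**Orbit-wise personalization.** The model and Theorem 1 are due to Xu et al. (2026). We know of no proof of the full theorem other than the one in their Appendix C.4. Their Appendix D.4 treats an example with symmetric drift by an energy argument. Section 4.3 compares our proof with both. Like them, we drive the two systems by the same noise, and we keep their projection and triangle-inequality deductions in parts (iii) and (iv).

**Perturbation of Markov processes.** General Wasserstein perturbation bounds are known for Markov chains (Rudolf and Schweizer, 2018) and for diffusions with a perturbed drift (Huggins and Zou, 2017). Birrell (2026) also perturbs the diffusion coefficient and bounds the 1-Wasserstein distance between invariant laws, assuming that the reference coefficient is invertible. Theorem 1 concerns the 2-Wasserstein distance and allows singular noise.

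**Representations of linear systems.** Our ingredients are classical. Using one contour for a family of matrices is a standard device of perturbation theory (Kato, 1966). The closest precedent for our formula is Schlemm and Stelzer (2012, proofs of Theorem 3.3 and Proposition 5.1). They insert Cauchy's formula into a stochastic convolution and, for distinct eigenvalues, take residues to obtain a sum of complex Ornstein–Uhlenbeck processes. We leave the integral unevaluated, so that its random factor stays the same when the parameters move. The time-reversed description of the stationary law is also known (Sato and Yamazato, 1984), and is the continuous form of backward iteration (Diaconis and Freedman, 1999). Our contribution is the reduction of Theorem 1 to this one formula.

## 2 Preliminaries

**Learning dynamics.** Fix an undirected graph $\mathcal G$ on $\{1,\dots,N\}$, a rate $\eta>0$ and a matrix $H\in\mathbb R^{m\times m}$. A *collection* $\theta=(\{(Q_i,\sigma_i,w_i^\star)\}_{i=1}^N,C)$ lists curvatures $Q_i\in\mathbb R^{m\times m}$, noise intensities $\sigma_i\in\mathbb R^{m\times m}$, minimizers $w_i^\star\in\mathbb R^m$ and weights $C\in\mathbb R^{N\times N}$. It is *admissible* if each $Q_i$ is symmetric positive semidefinite and $C$ is symmetric, nonnegative, zero on the diagonal and supported on the edges.

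With $B$ a standard Brownian motion in $\mathbb R^{Nm}$, the stacked state obeys

$$
dw(t)=(K_\theta w(t)+a_\theta)\,dt+\Sigma_\theta\,dB(t), \tag{1}
$$

where

$$
K_\theta=-\eta\operatorname{blkdiag}(Q_i)-(\operatorname{diag}(C\mathbf 1)-C)\otimes H,\qquad
(a_\theta)_i=\eta Q_iw_i^\star,\qquad
\Sigma_\theta=\operatorname{blkdiag}(\sigma_i). \tag{2}
$$

These formulas make sense for every collection, admissible or not.

**Norms.** We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_{\rm F}$ for the Frobenius norm. Collections form a finite-dimensional vector space with norm

$$
|\theta|=\|C\|_{\rm F}+\max_i\bigl(\|Q_i\|+\|\sigma_i\|_{\rm F}+\|w_i^\star\|\bigr).
$$

For random vectors, $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$, and $W_2(Y,Z)$ is the 2-Wasserstein distance between the laws. By definition, $W_2(Y,Z)\le\|Y-Z\|_{L^2}$.

**Orbits.** Fix a group $\Gamma$ of automorphisms of $\mathcal G$, with orbits $\mathcal O_1,\dots,\mathcal O_q$ on the nodes. The permutation matrix of $\pi\in\Gamma$ is $P_\pi$.

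**Cauchy's formula.** If a contour $\mathcal C$ winds once counterclockwise around each eigenvalue of a matrix $K$, then

$$
e^{Ks}=\frac1{2\pi\mathrm i}\oint_{\mathcal C}e^{zs}(zI-K)^{-1}\,dz. \tag{3}
$$

To see this, deform $\mathcal C$ to a large circle and integrate $(zI-K)^{-1}=\sum_{j\ge0}K^jz^{-j-1}$ term by term. A matrix is *Hurwitz* if its spectrum lies in the open left half-plane. In that case $\mathcal C$ can be drawn in that half-plane, and (3) shows that $e^{Ks}$ decays exponentially.

## 3 Main results

### 3.1 Data-topology compatibility

The following definitions are those of Xu et al. (2026).

**Definition 1 (Exact compatibility).** An admissible collection $\theta_0$ with weights $C_0$ is *exactly compatible* if $(Q_i,\sigma_i,w_i^\star)$ is constant on each orbit and $P_\pi C_0=C_0P_\pi$ for all $\pi\in\Gamma$.

**Definition 2 (Approximate compatibility).** Fix an exactly compatible $\theta_0$ and a number $M_{\rm par}<\infty$. An admissible collection $\theta_\varepsilon$ is *compatible at level $\varepsilon$* if $|\theta_\varepsilon-\theta_0|\le\varepsilon$ and, in both collections, all of $\|Q_i\|$, $\|\sigma_i\|_{\rm F}$ and $\|w_i^\star\|$ are at most $M_{\rm par}$.

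For $\delta\in\{0,\varepsilon\}$, we write $K_\delta,a_\delta,\Sigma_\delta$ and $w_\delta(t)$ for the coefficients and the solution of (1) at $\theta_\delta$.

### 3.2 Orbit agreement and separation

**Theorem 1 (Orbit-wise personalization; Xu et al., 2026, Theorem 1).** *Let $K_0$ be Hurwitz. There are constants $C_{\rm coef},C_{\rm stat}<\infty$ and $\varepsilon_0>0$ with the following properties. For every $\varepsilon\ge0$ and every $\theta_\varepsilon$ compatible at level $\varepsilon$,*

$$
\|K_\varepsilon-K_0\|+\|a_\varepsilon-a_0\|+\|\Sigma_\varepsilon-\Sigma_0\|_{\rm F}\le C_{\rm coef}\,\varepsilon. \tag{4}
$$

*If $\varepsilon\le\varepsilon_0$, then $K_\varepsilon$ is Hurwitz and (i)–(iv) hold.*

**(i) Stability at all times.** *Start both systems, independently of $B$, from a law $\nu$ with finite second moment. Then, for a finite constant $C_{\rm dyn}(\nu)$,*

$$
\sup_{t\ge0}W_2\bigl(w_\varepsilon(t),w_0(t)\bigr)\le C_{\rm dyn}(\nu)\,\varepsilon.
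$$

**(ii) Stability at stationarity.** *Each system has exactly one stationary law, the possibly degenerate Gaussian $\varrho_\delta=\mathcal N(m_\delta,\Omega_\delta)$ determined by*

$$
m_\delta=-K_\delta^{-1}a_\delta,\qquad K_\delta\Omega_\delta+\Omega_\delta K_\delta^\top+\Sigma_\delta\Sigma_\delta^\top=0.
$$

*These laws satisfy*

$$
W_2(\varrho_\varepsilon,\varrho_0)+\|m_\varepsilon-m_0\|+\|\Omega_\varepsilon-\Omega_0\|\le C_{\rm stat}\,\varepsilon.
$$

**(iii) Agreement inside orbits.** *The node blocks $\mu_k^0=(m_0)_i$ and $\Xi_k^0=\Omega_0^{(i,i)}$ are the same for all $i\in\mathcal O_k$, and for each such $i$,*

$$
\|(m_\varepsilon)_i-\mu_k^0\|+\|\Omega_\varepsilon^{(i,i)}-\Xi_k^0\|\le C_{\rm stat}\,\varepsilon. \tag{5}
$$

*If $W^\delta\sim\varrho_\delta$ and $i,j\in\mathcal O_k$, then*

$$
W_2(W_i^\varepsilon,W_j^\varepsilon)\le C_{\rm stat}\,\varepsilon,\qquad
W_2(W_i^\varepsilon-W_j^\varepsilon,\;W_i^0-W_j^0)\le C_{\rm stat}\,\varepsilon.
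$$

**(iv) Separation between orbits.** *For $k\ne\ell$, put $\Delta_{k\ell}^0=\|\mu_k^0-\mu_\ell^0\|+\|\Xi_k^0-\Xi_\ell^0\|$. Whenever $2C_{\rm stat}\varepsilon<\Delta_{k\ell}^0$, the laws of $W_i^\varepsilon$ and $W_j^\varepsilon$ differ for all $i\in\mathcal O_k$ and $j\in\mathcal O_\ell$.*

*The constants depend only on $\theta_0,N,m,\eta,H,M_{\rm par}$, except that $C_{\rm dyn}(\nu)$ also depends on the second moment of $\nu$.*

The proof is in Appendix A.3. It uses the smallness of $\varepsilon$ only to keep the drift stable, so it also gives the following.

**Corollary 1 (Range of the perturbation).** *Theorem 1 holds with any $\varepsilon_0>0$ such that all collections compatible at level $\varepsilon_0$ have Hurwitz drift, with constants that depend on this class of collections. In particular, if $H+H^\top\succeq0$ and all reference curvatures are $\succeq\lambda I$ with $\lambda>0$, then every $\varepsilon_0\in(0,\lambda)$ is allowed.*

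## 4 Development of theory

### 4.1 Contour representation of the dynamics

Let the initial state $X$ be independent of $B$. The solution of (1) is

$$
w(t)=e^{K_\theta t}X+\int_0^te^{K_\theta(t-s)}\bigl(a_\theta\,ds+\Sigma_\theta\,dB(s)\bigr).
$$

The process $s\mapsto B(t)-B(t-s)$ is a Brownian motion on $[0,t]$. Hence $w(t)$ has the same law as

$$
V_\theta(t):=e^{K_\theta t}X+\int_0^te^{K_\theta s}\bigl(a_\theta\,ds+\Sigma_\theta\,dB(s)\bigr). \tag{6}
$$

When $K_\theta$ is Hurwitz, (6) also makes sense at $t=\infty$, where terms containing $X$ are read as zero.

Substituting (3) into (6) gives the identity on which the proof rests:

$$
V_\theta(t)=\frac1{2\pi\mathrm i}\oint_{\mathcal C}
\underbrace{(zI-K_\theta)^{-1}\begin{bmatrix}I&a_\theta&\Sigma_\theta\end{bmatrix}}_{G_\theta(z)}\;
\underbrace{\begin{bmatrix}e^{zt}X\\ \int_0^te^{zs}\,ds\\ \int_0^te^{zs}\,dB(s)\end{bmatrix}}_{\xi_t(z)}\,dz. \tag{7}
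$$

The matrix $G_\theta(z)$ involves neither time nor noise, and the vector $\xi_t(z)$ does not involve $\theta$. Appendix A.1 justifies (7) and deduces the next lemma.

**Lemma 1 (Lipschitz dependence at all times).** *Let $\Theta$ be a compact convex set of collections on which $K_\theta$ is Hurwitz. There is $c<\infty$ such that, for all $\theta,\theta'\in\Theta$, all $t\in[0,\infty]$ and all square-integrable $X$,*

$$
\|V_\theta(t)\|_{L^2}\le c\,(1+\|X\|_{L^2}),\qquad
\|V_\theta(t)-V_{\theta'}(t)\|_{L^2}\le c\,(1+\|X\|_{L^2})\,|\theta-\theta'|.
$$

### 4.2 Stationary distributions

The value at $t=\infty$ is the stationary state. This fact is classical, and Appendix A.2 proves it for completeness.

**Lemma 2 (Stationary law).** *If $K_\theta$ is Hurwitz, the law of $V_\theta(\infty)$ is the only stationary law of (1). It is Gaussian with mean $-K_\theta^{-1}a_\theta$, and its covariance is the only solution of $K_\theta\Omega+\Omega K_\theta^\top+\Sigma_\theta\Sigma_\theta^\top=0$.*

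### 4.3 From the representation to the theorem

Lemma 1 at finite $t$ is part (i). At $t=\infty$ it places the two stationary states within $O(\varepsilon)$ of each other in $L^2$. Every bound in (ii)–(iv) follows from this and the symmetry of the reference.

The table lists the six estimates that follow the coefficient bound (4) in the original proof.

| Quantity | Xu et al. (2026, Appendix C.4) | Here |
|---|---|---|
| Perturbed semigroup | Duhamel's formula and Grönwall's inequality | The choice of contour |
| Second moment | A preliminary bound, fed into the next step | Lemma 1 |
| $W_2$ at time $t$ | Solving and estimating an SDE for the error | Lemma 1 |
| Stationary $W_2$ | A second coupling, with two-sided noise, and a second Duhamel estimate | Lemma 1 at $t=\infty$ |
| Stationary mean | Perturbing a linear system | Taking an expectation |
| Stationary covariance | Perturbing a Lyapunov equation | Cauchy–Schwarz |

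The other natural route is the energy argument of their Appendix D.4. For a general Hurwitz drift, it would first need a quadratic norm in which the perturbed drifts contract. It then needs a moment bound, Itô's formula for the squared error, a differential inequality and a passage to the limit in $W_2$.

Both routes must control how an error accumulates over time. In (7), the factor that changes with $\theta$ does not depend on time, so this task disappears. The only tool we add is (3). Our constants come from compactness, which is enough for the theorem as stated.

## 5 Conclusion

The orbit-wise personalization theorem reduces to the fact that a rational function is Lipschitz on a compact convex set where its denominator does not vanish. A fixed contour transfers this property to the state at every time, including $t=\infty$. Symmetry is needed only to identify the reference marginals within an orbit. The transverse-stability criterion and the excess-risk comparison of Xu et al. are separate results, which we neither use nor reprove.

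## Appendix A: Proofs

### A.1 Proof of Lemma 1

The eigenvalues of the matrices $K_\theta$, $\theta\in\Theta$, form a compact subset of the open left half-plane. Surround this set by a counterclockwise rectangle $\mathcal C$ on which $\operatorname{Re}z\le-\gamma<0$.

Substitute (3) into (6) and exchange the integrals to obtain (7). The exchange is valid because $z\mapsto(s\mapsto e^{zs})$ is continuous from $\mathcal C$ into both $L^1(0,\infty)$ and $L^2(0,\infty)$. Integration against $ds$ and against $dB$ are bounded linear maps on these respective spaces, so they commute with the Riemann integral over $\mathcal C$.

By Itô's isometry, for all $z\in\mathcal C$ and $t\in[0,\infty]$,

$$
\|\xi_t(z)\|_{L^2}^2\le\|X\|_{L^2}^2+\frac1{\gamma^2}+\frac{Nm}{2\gamma}.
$$

By (2) and Cramer's rule, each entry of $G_\theta(z)$ is a polynomial in $(z,\theta)$ divided by $\det(zI-K_\theta)$. This determinant has no zero on the compact set $\mathcal C\times\Theta$, so $G$ and its derivative in $\theta$ are bounded there by some $L$. Since $\Theta$ is convex,

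$$
\|G_\theta(z)\|\le L,\qquad\|G_\theta(z)-G_{\theta'}(z)\|\le L\,|\theta-\theta'|.
$$

Both claims follow by taking $L^2$ norms under the integral in (7), first for $V_\theta(t)$ and then for $V_\theta(t)-V_{\theta'}(t)$. ∎

### A.2 Proof of Lemma 2

We drop the index $\theta$. Splitting the integral for $V(\infty)$ at time $t$ puts it in the form (6), with

$$
X=\int_0^\infty e^{Ks}\bigl(a\,ds+\Sigma\,dB(t+s)\bigr).
$$

This $X$ is a copy of $V(\infty)$ that is independent of $B$ on $[0,t]$. Hence the law of $V(\infty)$ is stationary. For an arbitrary initial state, with or without moments, $V(t)\to V(\infty)$ in probability. So no other law is stationary.

The integrands in (6) are deterministic, so $V(\infty)$ is Gaussian. Its mean is $\int_0^\infty e^{Ks}a\,ds=-K^{-1}a$, and its covariance is $\Omega=\int_0^\infty e^{Ks}\Sigma\Sigma^\top e^{K^\top s}\,ds$. Integrating the derivative of $e^{Ks}Se^{K^\top s}$ over $[0,\infty)$ shows that $S\mapsto-\int_0^\infty e^{Ks}Se^{K^\top s}\,ds$ is the inverse of $S\mapsto KS+SK^\top$. Thus $\Omega$ is the only solution of the stated equation. ∎

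### A.3 Proof of Theorem 1

By (2), $K_\theta$ and $\Sigma_\theta$ are linear in $\theta$, and $a_\theta$ is bilinear in quantities bounded by $M_{\rm par}$. This gives (4).

Eigenvalues vary continuously, so $K_\theta$ is Hurwitz on some ball $\Theta=\{\theta:|\theta-\theta_0|\le\varepsilon_0\}$ with $\varepsilon_0>0$. Take $c$ from Lemma 1 and set $C_{\rm stat}=2c+2c^2$. These choices involve only $\theta_0,N,m,\eta,H$. Let $\varepsilon\le\varepsilon_0$.

**Part (i).** Take $X\sim\nu$ independent of $B$. Since $w_\delta(t)$ has the law of $V_{\theta_\delta}(t)$, Lemma 1 gives the claim with $C_{\rm dyn}(\nu)=c\,(1+\|X\|_{L^2})$.

**Part (ii).** Lemma 2 identifies the stationary laws and lets us take $W^\delta=V_{\theta_\delta}(\infty)$. Put $D=W^\varepsilon-W^0$. Lemma 1 with $X=0$ gives

$$
\|W^\delta\|_{L^2}\le c,\qquad\|D\|_{L^2}\le c\,\varepsilon.
$$

So $W_2(\varrho_\varepsilon,\varrho_0)$ and $\|m_\varepsilon-m_0\|=\|\mathbb ED\|$ are each at most $c\varepsilon$. By Cauchy–Schwarz,

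$$
\|\Omega_\varepsilon-\Omega_0\|=\|\operatorname{Cov}(D,W^\varepsilon)+\operatorname{Cov}(W^0,D)\|\le2c^2\varepsilon.
$$

The three bounds add up to $C_{\rm stat}\varepsilon$.

**Part (iii).** Let $\pi\in\Gamma$ and $P=P_\pi\otimes I_m$. Definition 1 gives $P_\pi C_0\mathbf 1=C_0\mathbf 1$, and with (2) it shows that $P$ commutes with $K_0$ and $\Sigma_0$ and fixes $a_0$. By (6), $PW^0$ is therefore $W^0$ with $B$ replaced by the standard Brownian motion $PB$. Hence $W_i^0$ and $W_j^0$ have the same law whenever $i$ and $j$ share an orbit, and $\mu_k^0,\Xi_k^0$ are well defined.

Passing to a block does not increase a norm, so (ii) gives (5). For $i,j$ in one orbit,

$$
W_2(W_i^\varepsilon,W_j^\varepsilon)\le\|D_i\|_{L^2}+W_2(W_i^0,W_j^0)+\|D_j\|_{L^2}\le2c\varepsilon,
$$

$$
W_2(W_i^\varepsilon-W_j^\varepsilon,\;W_i^0-W_j^0)\le\|D_i-D_j\|_{L^2}\le2c\varepsilon.
$$

**Part (iv).** Suppose that $W_i^\varepsilon$ and $W_j^\varepsilon$ have the same law, with $i\in\mathcal O_k$ and $j\in\mathcal O_\ell$. Their means and covariances then agree, so (5) at $i$ and at $j$ gives $\Delta_{k\ell}^0\le2C_{\rm stat}\varepsilon$. This is the contrapositive of (iv). ∎

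### A.4 Proof of Corollary 1

The collections compatible at level $\varepsilon_0$ form a compact convex set containing $\theta_0$. Use this set as $\Theta$ in Appendix A.3.

For the second claim, each such collection has $Q_i\succeq(\lambda-\varepsilon_0)I\succ0$, and its graph Laplacian $\operatorname{diag}(C\mathbf 1)-C$ is positive semidefinite. Hence

$$
K_\theta+K_\theta^\top=-2\eta\operatorname{blkdiag}(Q_i)-(\operatorname{diag}(C\mathbf 1)-C)\otimes(H+H^\top)\prec0,
$$

so $K_\theta$ is Hurwitz. ∎
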